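\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}

\title{Patrolling a Perimeter against a Forewarned Attacker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Patrollers are sent around a perimeter at long-run rate $\la$, and each one who passes an attack of duration $t$ detects it with probability $p$. Lin solved this game for an attacker who sees patrollers only as they pass. We let the attacker learn of each patroller $w$ time units in advance. When $\la t$ is not an integer, any $w>0$ defeats the randomization in Lin's schedule. For $0\le w<t$ we give a new schedule, in which patrollers may travel together, and compute its guarantee exactly. We prove that it is optimal, and so obtain the value of the game, when $w\le t/\lceil\la t\rceil$ and when $w$ or $t-w$ divides $t$. These cases include Lin's game and, for $\la t<1$, every $w<t$. In the remaining cases we prove that its detection probability is within $0.018$ of the optimum.
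\end{abstract}

\section{Introduction}
\label{sec:intro}
A patrol can usually be noticed before it arrives. Its headlights show down the road, or an accomplice calls to say that it is coming. How much is such a warning worth to an intruder? How should patrols be scheduled when he has one?

We study these questions in the zero-sum Stackelberg game of \citet{Lin}. The defender commits to a probability distribution over dispatch times $0\le s_1\le s_2\le\cdots$, where each realization must satisfy
\begin{equation}
\lim_{T\to\infty}\frac{\#\{n: s_n\le T\}}{T}=\la>0 .
\label{eq:rate}
\end{equation}
Each patroller makes one lap of the perimeter. The attacker, who knows the distribution, picks a location and an operating window $[y,z]$ with $y>0$, and must fit an attack of length $t>0$ into that window. An attack begun at time $s$ is detected by each patroller passing in $(s,s+t]$ independently with probability $p\in(0,1]$. Our new ingredient is a \emph{warning time} $w\ge0$: when he decides whether to begin at time $s$, the attacker knows all passing times in $(y,s+w]$. We allow patrollers to travel together, and show that forbidding this reduces our guarantee by an arbitrarily small amount.

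Write $m=\lfloor\la t\rfloor$ and $R=\la t-m$. \citet[Theorem 2]{Lin} proved that the value for $w=0$ is $1-(1-p)^m(1-pR)$, the same as with invisible patrollers. His schedule has $m$ fixed patrollers and one optional patroller in every period of length $t$. With any $w>0$, the attacker can wait for word that the optional patroller is absent and begin just before her slot. The guarantee then drops to $1-(1-p)^m$, which is zero if $\la t<1$. Lin names an accomplice who observes the patrol from another point as a direction for future research.

For $R>0$ and $0\le w<t$, we construct a schedule that guarantees detection probability $1-(1-p)^m(1-pr_w)$, where $r_w$ solves an explicit equation and decreases continuously from $r_0=R$. We prove that no strategy does better if $w\le t/\lceil\la t\rceil$, or if $w$ or $t-w$ divides $t$. For example, when $\la t<1$ the value is
\[
\frac{p\la(t-w)}{1-\la w}\qquad\text{for all } 0\le w<t .
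\]
With $p=1$, $\la t=1/2$ and $w=t/10$, this is $9/19$, whereas Lin's schedule guarantees $0$. In the remaining cases we do not determine the value exactly. We show that the schedule is within $0.018$ of it, and we determine the defender's loss from the warning within a factor of two.

In the patrolling games of \citet{AMP} and \citet{LAG}, the attacker does not observe the patrol. \citet{Agmon} and \citet{Basilico} let him observe robots whose future moves are random. \citet{ACKL} let him watch for a uniformed patroller at one node of a network, and \citet{AK} include an example in which he also sees the edge by which she leaves. The timing of visits is also studied by \citet{KST}, for an attacker who chooses his duration, and by \citet{BK}, for an agent who may shirk. We know of no earlier analysis of Lin's game with advance warning.

Several of our tools are borrowed. Randomizing between $m$ and $m+1$ encounters, and the concavity argument that justifies it, come from \citet{LAG} and \citet{Lin}. Our schedule is driven by a particle system on a ring, and uniform stationary laws for such systems go back to \citet{Spitzer}. The potential function in Lemma~\ref{le:lattice} is modeled on the link between Busemann functions and stationary laws in last-passage percolation \citep{CP,GRS}. The proofs below do not rely on results from these papers.

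Section~\ref{sec:location} analyzes the game at a single location. Section~\ref{sec:perimeter} transfers the results to the perimeter, and Section~\ref{sec:concluding} discusses what remains open.

\section{Patrol Game with Warning at One Location}
\label{sec:location}
Let $\Gamma_w(\la,t,p)$ be the game in which $s_1,s_2,\ldots$ are the arrival times at the attacker's location. Its value $V_w$ is the supremum, over the defender's mixed strategies, of the detection probability she can guarantee. An attacker can ignore information, so $V_w$ is nonincreasing in $w$.

Assume that $\la t$ is not an integer and that $0\le w<t$. The other cases are easy and are settled at the end of this section. The attacker cannot foresee the last $d=t-w$ time units of his attack. Put
\[
k=\lfloor t/d\rfloor,\qquad \beta=t-kd,\qquad \alpha=d-\beta .
\]
For a parameter $r\in(0,1)$, put $c=m+r$ and $v(r)=1-(1-p)^m(1-pr)$, and define
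\begin{equation}
\mu_j=\frac{j}{m+1}\left(1+\frac{1-r}{m+jr}\right)\quad(j\ge1),
\qquad \mu(r)=\alpha\mu_k+\beta\mu_{k+1}.
\label{eq:mu}
\end{equation}
Let $N(a,b]$ be the number of arrivals in $(a,b]$. An attack begun at $s$ meets $W_s=N(s,s+t]$ patrollers, of whom $A_s=N(s,s+w]$ are known beforehand. It is detected with probability $f(W_s)$, where $f(i)=1-(1-p)^i$ and $0^0=1$.

Section~\ref{sec:defender} shows that the defender can guarantee $v(r)$ at rate $1/\mu(r)$. Section~\ref{sec:attacker} develops the attacker's side, and Section~\ref{sec:value} combines the two.

\subsection{Top-Up Patrols}
\label{sec:defender}
Say that a patroller who arrives at time $x$ is \emph{active} during $[x,x+t)$ and \emph{expires} at $x+t$. Then $W_s$ is the number of patrollers active at time $s+t$. Let $\xi_0,\xi_1,\ldots$ be independent coins, equal to $1$ with probability $r$ and to $0$ otherwise.

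The \emph{top-up patrol} holds reviews at times $0=u_0<u_1<\cdots$ and follows two rules.
\begin{enumerate}
\item At time $u_n$, send the smallest batch, possibly empty, that makes the number of active patrollers at least $m+\xi_n$.
\item Hold the next review at $u_n+d$ or at the next expiration, whichever is earlier.
\end{enumerate}
At most $m+1$ patrollers are ever active. Also, $u_{n+1}$ is determined by $\xi_0,\ldots,\xi_{n-1}$, because the batch sent at $u_n$ does not expire before $u_n+d$.

The difficulty is to find the rate of this patrol, and we begin with a discrete recursion. Let $\pi_j$ be the distribution on vectors of $j$ nonnegative integers that gives each vector with sum $m$ a probability proportional to $1-r$, each vector with sum $m+1$ a probability proportional to $r$, and all other vectors probability zero. It is invariant under permutations of the coordinates. Writing $\xi$ for a fresh coin, we have the following property directly from the definition:
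\begin{equation}
\begin{gathered}
\text{given any $j-1$ coordinates, with sum $S$,}\\
\text{the sum of all $j$ is distributed as $\max(S,m+\xi)$.}
\end{gathered}
\label{eq:pi}
\end{equation}
There are $(m+j)/(m+1)$ times as many vectors with sum $m+1$ as with sum $m$. The mean sum is therefore
\begin{equation}
m+\frac{r(m+j)}{r(m+j)+(1-r)(m+1)}=\frac{j}{\mu_j},
\label{eq:mean}
\end{equation}
so each coordinate has mean $1/\mu_j$.

\begin{lemma}
\label{le:ring}
Fix $j\ge1$. Let $X_n=0$ for $n<0$, and for $n\ge0$ let
\begin{equation}
X_n=(m+\xi_n-X_{n-1}-\cdots-X_{n-j+1})^+ .
\label{eq:rec}
\end{equation}
Then $(X_0+\cdots+X_{n-1})/n\to1/\mu_j$ almost surely.
\end{lemma}

\begin{proof}
The vectors $(X_{n-j+1},\ldots,X_n)$, $n\ge0$, form a Markov chain on the finite support of $\pi_j$, and $\pi_j$ is stationary by \eqref{eq:pi}. By the ergodic theorem, it suffices to find a state that is accessible from all states.

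Regard the coordinates as the contents of $j$ boxes that a walker visits cyclically. There are $m+1$ balls, and the walker holds one of them when the sum is $m$. If $\xi_n=1$, she leaves the ball she holds, if any, in the current box. If $\xi_n=0$, she takes a ball from the box, provided that her hand is empty and the box is not. Repeated outcomes of $1$ at one box and $0$ at the others gather all the balls in that box. Hence $(0,\ldots,0,m+1)$ is accessible from every state.
\end{proof}

When $d$ does not divide $t$, the reviews are irregularly spaced. The next proof shows that the patrol then runs two copies of \eqref{eq:rec} at once, with $j=k$ and $j=k+1$.

\begin{lemma}
\label{le:topup}
The top-up patrol has long-run rate $1/\mu(r)$ almost surely. It detects the attack with probability at least $v(r)$ against every attacker with warning time $w$.
\end{lemma}

\begin{proof}
Let $X_n$ be the size of the batch sent at $u_n$, with $X_n=0$ for $n<0$. If $\beta=0$, then $u_n=nd$ and \eqref{eq:rec} holds with $j=k$. The rate is $1/(d\mu_k)=1/\mu(r)$.

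Suppose $\beta>0$. We claim that at review $n$ there are points $u_n=e_0<e_1<\cdots<e_{k+1}=u_n+t$ with the following properties. One spacing equals $\beta$ and the other $k$ equal $d$. For $1\le i\le k+1$, batch $n-k-1+i$ is empty or expires at $e_i$. All earlier patrollers have expired by $u_n$.

The claim is clear for $n=0$. Assume it for $n$. If $e_1-e_0=\beta$ and batch $n-k$ is empty, move $e_1$ to $e_0+d$, which merely interchanges the first two spacings. After this adjustment, rule 2 gives $u_{n+1}=e_1$ in every case. The points $e_1,\ldots,e_{k+1},e_1+t$ then verify the claim for $n+1$.

Thus every gap between reviews is either \emph{long}, of length $d$, or \emph{short}, of length $\beta$. Every patroller is active for exactly $k+1$ gaps, so $X_n$ satisfies \eqref{eq:rec} with $j=k+1$. Those $k+1$ gaps add up to $t$, so exactly $k$ of them are long.

Number the long gaps $0,1,\ldots$, and let $\xi'_i$ be the coin tossed at the start of long gap $i$. The length of a gap is determined before its coin is tossed, so the $\xi_i'$ are again independent coins with mean $r$. Let $Y_i$ count the patrollers for whom $i$ is the first long gap in which they are active, with $Y_i=0$ for $i<0$. Put $S=Y_{i-1}+\cdots+Y_{i-k+1}$. The number active in long gap $i$ is
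\[
S+Y_i=\max(C,m+\xi_i'),
\]
where $C$ is the number active at its start before the top-up. If the preceding gap is long, or if there is none, then $C=S$. If it is short, then a patroller has just expired, so $S\le C\le m$. In both cases $S+Y_i=\max(S,m+\xi'_i)$, which is \eqref{eq:rec} with $j=k$.

By Lemma~\ref{le:ring}, the $n$th patroller is almost surely preceded by $n\mu_{k+1}+o(n)$ gaps, of which $n\mu_k+o(n)$ are long. Every gap contributes $\beta$ to her arrival time, and every long gap contributes a further $\alpha$. Hence $s_n/n\to\mu(r)$.

For the guarantee, fix $s\ge0$ and consider the event $\{u_n\le s+t<u_{n+1}\}$, which is determined by $\xi_0,\ldots,\xi_{n-1}$. On this event $W_s\ge m+\xi_n$. Moreover $u_n>s+t-d=s+w$, so all arrivals up to $s+w$ are also determined by $\xi_0,\ldots,\xi_{n-1}$. Summing over $n$, the conditional mean of $f(W_s)$ given these arrivals is at least
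\[
(1-r)f(m)+rf(m+1)=v(r).
\]
This proves the bound for starting rules that take finitely many values. A general starting rule is a bounded stopping time, and so is a decreasing limit of such rules. Since $W_s$ is right-continuous, the bound passes to the limit. For a randomized rule, condition on the attacker's randomization.
\end{proof}

\subsection{Weighted Attacks}
\label{sec:attacker}
Without warning, an upper bound follows by averaging $W_s$ over $s$. With warning, we average with weights that depend on what the attacker knows.

In this subsection, reset the clock so that the attacker shows up at time $0$, and let $N$ count only later arrivals. This preserves \eqref{eq:rate} and defines $W_s$ and $A_s$ for all real $s$. A \emph{weight} $\omega_s$ is a bounded, nonnegative, jointly measurable function of $s\ge0$ and the arrivals in $(0,s+w]$.

For two functions of $s$ along a fixed pure strategy, write $Y_s\preceq Y'_s$ if
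\[
\limsup_{T\to\infty}\frac1T\int_0^T(Y_s-Y'_s)\,ds\le0,
\]
and write $Y_s\approx Y'_s$ if this holds in both directions. By \eqref{eq:rate}, we have $N(s+a,s+b]\approx\la(b-a)$, and an interval of fixed length around $T$ contains $o(T)$ arrivals. Consequently $Y_{s+h}\approx Y_s$ for fixed $h$ whenever $|Y_s|$ is at most a constant multiple of $1+N(s-2t,s+2t]$. We call this a \emph{shift}.

\begin{lemma}
\label{le:weight}
Suppose there are a weight $\omega$ and a constant $\kappa>0$ such that $\omega_s(W_s-c)\preceq-\kappa$ for every pure strategy of the defender. Then $V_w\le v(r)$.
\end{lemma}

\begin{proof}
Write $v=v(r)$ and $\delta=p(1-p)^m$. If $\delta=0$, then $v=1$ and there is nothing to prove. Otherwise, concavity gives $f(i)-v\le\delta(i-c)$ for all integers $i\ge0$. Hence
\begin{equation}
\omega_s(f(W_s)-v)\preceq-\delta\kappa .
\label{eq:neg}
\end{equation}

Fix a mixed strategy. Let $\mathcal F_s$ be generated by the arrivals in $(0,s+w]$, and let $\rho_s=E[f(W_s)\mid\mathcal F_s]$. Choose a countable set $D\subset[0,\infty)$ such that $\inf_{s\in D}\rho_s$ is the essential infimum of the family $(\rho_s)_{s\ge0}$. Let $\mathcal E$ be the event that this infimum is at least $v$. For each $s$ we have $\rho_s\ge v$ almost surely on $\mathcal E$, and therefore
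\begin{align*}
E[\one_{\mathcal E}\,\omega_s(f(W_s)-v)]
&\ge E[\one_{\mathcal E}\,\omega_s(f(W_s)-\rho_s)]\\
&=E\bigl[(\one_{\mathcal E}-P\{\mathcal E\mid\mathcal F_s\})\,\omega_s(f(W_s)-\rho_s)\bigr].
\end{align*}
The last expression tends to $0$ as $s\to\infty$, by martingale convergence. On the other hand, \eqref{eq:neg} and Fatou's lemma for bounded variables show that the time average of the first expression has upper limit at most $-\delta\kappa P\{\mathcal E\}$. Hence $P\{\mathcal E\}=0$.

Given $\epsilon>0$, choose a finite set $D_0\subset D$ with $P\{\min_{s\in D_0}\rho_s<v\}>1-\epsilon$. The attacker begins at the first $s\in D_0$ with $\rho_s<v$, or at $\max D_0$ if there is none. This rule fits in a finite operating window, and its detection probability is at most $v+\epsilon$.
\end{proof}

We now construct weights satisfying
\begin{equation}
\omega_s(W_s-c)\preceq C\,(\la\mu(r)-1)\quad\text{for every pure strategy,}
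\label{eq:goal}
\end{equation}
where $C>0$ does not depend on the strategy. The first construction compares the actual arrivals with a random vector drawn from $\pi_k$.

\begin{lemma}
\label{le:lattice}
If $t/d$ is an integer, then some weight satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
Here $t=kd$, $w=(k-1)d$ and $\mu(r)=d\mu_k$. Fix a pure strategy and write $H(s)=N(0,s]$. Let $(Z_1,\ldots,Z_k)$ have distribution $\pi_k$, and put $S_j=Z_{j+1}+\cdots+Z_k$, so that $S_k=0$. Probabilities and expectations in this proof refer only to this vector. Define
\[
\Phi_s=E\max_{0\le j\le k-1}\bigl(H(s+jd)+S_j\bigr),\qquad
M_s=\max_{1\le j\le k-1}\bigl(H(s+jd)+S_j\bigr),
\]
with $M_s=-\infty$ if $k=1$. Replacing $(Z_1,\ldots,Z_k)$ by $(Z_2,\ldots,Z_k,Z_1)$ preserves the distribution and turns $S_{j-1}$ into $S_j+Z_1$. Therefore
\[
\Phi_{s+d}-\Phi_s-\frac1{\mu_k}
=E\max(M_s,H(s)+W_s)-E\max(M_s,H(s)+S_0).
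\]

Condition on $Z_2,\ldots,Z_k$, which determine $M_s$ and $S_1$. By \eqref{eq:pi}, $S_0$ is distributed as $\max(S_1,m+\xi)$. We may replace $S_0$ by $m+\xi$ in the last maximum, because $M_s\ge H(s)+S_1$ if $k\ge2$ and $S_1=0$ if $k=1$. If $M_s\le H(s)+m$, the conditional difference is at least $W_s-c$. Otherwise $M_s\ge H(s)+m+1$, and it is at least $0$.

Put $\omega_s=P\{M_s\le H(s)+m\}$. This depends only on the arrivals in $(s,s+w]$, so it is a weight. Since $\Phi_s/s\to\la$,
\[
\omega_s(W_s-c)\le\Phi_{s+d}-\Phi_s-\frac1{\mu_k}
\approx\la d-\frac1{\mu_k}=\frac{\la\mu(r)-1}{\mu_k}.\qedhere
\]
\end{proof}

Short warnings need a different argument, because the defender can correlate decisions that are less than $d$ apart. The next lemma converts fluctuations over a lag $d$ into fluctuations over a lag $w$.

\begin{lemma}
\label{le:chain}
Let $0\le a<w\le t/2$, and let $F$ be an integer-valued, right-continuous step function on $[a,t)$. Suppose that $t/w$ is an integer, or that $F$ has at most $t/w-2$ downward jumps. Then
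\begin{equation}
\int_a^w\bigl(F(u+d)-F(u)\bigr)^+du\le\int_a^d\bigl(F(u+w)-F(u)\bigr)^+du .
\label{eq:chain}
\end{equation}
\end{lemma}

\begin{proof}
If $t/w$ is an integer, write $F(u+d)-F(u)$ as a sum of $d/w$ increments of lag $w$, take positive parts, and integrate.

In the other case, both sides are sums over integer levels $\ell$ of the corresponding expressions for $\one\{F\ge\ell\}$. These indicators have no more downward jumps than $F$. We may therefore assume that $F$ takes only the values $0$ and $1$.

Suppose first that $F$ is constant on some interval $J=[b,b+w)\subset[a,t)$. For $u\in[a,w)$, let $u'$ and $u''$ be the points of $J$ congruent modulo $w$ to $u$ and $u+d$, respectively. Then $u\le u'$, $u''\le u+d$, and
\[
F(u+d)-F(u)=\bigl(F(u')-F(u)\bigr)+\bigl(F(u+d)-F(u'')\bigr).
\]
Split both terms into increments of lag $w$. Those from the first term start in $[a,b)$, at points congruent to $u$. Those from the second start in $[b,d)$, at points congruent to $u+d$. No starting point is used twice as $u$ varies, so taking positive parts and integrating gives \eqref{eq:chain}.

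Suppose next that there is no such $J$. The downward jumps cut $[a,t)$ into at most $t/w-1$ intervals. On each of them, $F$ equals $0$ for a length $l_0<w$ and then $1$ for a length $l_1<w$. That interval contributes at least $l_0+l_1-w$ to the right side of \eqref{eq:chain}. The right side is thus at least $(t-a)-(t/w-1)w=w-a$, and the left side is at most $w-a$.
\end{proof}

\begin{lemma}
\label{le:short}
Let $0<w<t$. If $w\le t/(m+1)$ or $t/w$ is an integer, then some weight satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
If $m=0$, then $\mu(r)=w+d/r$. The weight $\omega_s=\one\{A_s=0\}$ satisfies
\[
\omega_s(W_s-r)\le N(s+w,s+t]-r(1-A_s)\approx\la d-r(1-\la w)=r(\la\mu(r)-1).
\]

Now let $m\ge1$, so that $w\le t/2$. Define
\[
g(i)=\sum_{j=0}^{i-1}(m-j)^+,\qquad K=\frac{(m+1)(m+2r)}2,
\]
\[
\bar A_s=\min(A_s,m+1),\qquad \gamma_s=A_s\one\{W_{s-d}\le m\}.
\]
Our weight is
\begin{equation}
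\omega_s=K-g(A_s)-r\bar A_s+g(A_{s-w})+\gamma_s .
\label{eq:omega}
\end{equation}
It is nonnegative because $0\le g\le m(m+1)/2$. Since $W_{s-d}=N(s-d,s+w]\ge A_s$, we have $\gamma_s\le m$, so $\omega_s$ is bounded. It depends only on arrivals up to $s+w$. We prove \eqref{eq:goal} by combining three inequalities.

\medskip\noindent\emph{Step 1.} We show that
\begin{equation}
\gamma_s(W_s-W_{s-d})^+\preceq(m-A_s)^+(W_{s+w}-W_s)^+ .
\label{eq:step1}
\end{equation}
For a patroller arriving at $x$, let $F_x(u)=N(x+u-t,x+u]$. Members of a batch are treated separately. Call the patroller \emph{marked} if $F_x(u)\le m$ for some $u\in[0,w)$, and let $a_x$ be the least such $u$. The downward jumps of $F_x$ on $(a_x,t)$ come from arrivals in $(x+a_x-t,x)$. There are at most $m-1$ of these, because $F_x(a_x)\le m$ also counts the patroller herself. Hence Lemma~\ref{le:chain} applies to $F_x$ with $a=a_x$.

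Sum \eqref{eq:chain} over the marked patrollers with $x\le T+w$. On the left, substitute $s=x+u-w$, so that the integrand becomes $(W_s-W_{s-d})^+$. If $W_{s-d}\le m$, then each of the $A_s$ patrollers in $(s,s+w]$ is marked and has $a_x\le s+w-x<w$. The sum of the left sides is therefore at least $\int_0^T\gamma_s(W_s-W_{s-d})^+ds$.

On the right, substitute $s=x+u-t$. The integrand becomes $(W_{s+w}-W_s)^+$, and the range becomes $I_x=[x+a_x-t,\,x-w)\subset(-t,T)$. Fix $s$, and let $x$ be the latest marked arrival with $s\in I_x$, if there is one. The interval $(x+a_x-t,x+a_x]$ holds at most $m$ arrivals. It contains the $A_s$ arrivals in $(s,s+w]$. It also contains every marked patroller whose range includes $s$, and these all arrive in $(s+w,x]$. So $s$ lies in at most $(m-A_s)^+$ ranges, which proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2.} Let $\phi(i)=g(1)+\cdots+g(i)$. The function $g$ is nondecreasing, with $g(i+1)=g(i)+(m-i)^+$. For integers $i,i'\ge0$, it follows that
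\[
\phi(i')-\phi(i)\ge g(i)(i'-i)+(m-i)^+(i'-i)^+ .
\]
Take $i=A_s$ and $i'=A_{s+t}$, so that $i'-i=W_{s+w}-W_s$. A shift gives $\phi(A_{s+t})\approx\phi(A_s)$. With a second shift, we obtain
\begin{align}
(m-A_s)^+(W_{s+w}-W_s)^+&\preceq g(A_s)(W_s-W_{s+w})\nonumber\\
&\approx\bigl(g(A_s)-g(A_{s-w})\bigr)(W_s-c).
\label{eq:step2}
\end{align}

\medskip\noindent\emph{Step 3.} We show that
\begin{equation}
r(1-r)A_s-r\bar A_s(W_s-c)\preceq\gamma_s(c-W_{s-d}).
\label{eq:step3}
\end{equation}
Let $q(i)=i(i-1)/2$. This is nonnegative for every integer $i$, and $q(i+i')=q(i)+q(i')+ii'$. Put $U_s=(m+1-W_s)^+$, and abbreviate
\[
a=\bar A_s,\qquad a'=\bar A_{s+t},\qquad B=N(s+w,s+t],\qquad j=(m+1-B)^+ .
\]
Then $U_s=(j-a)^+$ and $U_{s+w}=(j-a')^+$, so
\begin{align*}
a(j-a)+q(a)+q(U_s)&\le q(j)\le q(\max(j,a'))\\
&=a'U_{s+w}+q(a')+q(U_{s+w}).
\end{align*}
Shifts give $q(a)\approx q(a')$ and $q(U_s)\approx q(U_{s+w})$. Hence $a(j-a)\preceq a'U_{s+w}$.

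We bound the two sides of this relation. Since $W_s=A_s+B$,
\[
a(j-a)\ge a(m+1-B-a)=(1-r)A_s-a(W_s-c)+(A_s-a)(a-1+r).
\]
The last product is nonnegative, because $A_s>a$ forces $a=m+1$. On the other side, $r(m+1-i)^+\le(c-i)^+$ for every integer $i$. A shift by $t$ then gives
\[
ra'U_{s+w}\le A_{s+t}(c-W_{s+w})^+\approx A_s(c-W_{s-d})^+=\gamma_s(c-W_{s-d}).
\]
This proves \eqref{eq:step3}.

\medskip\noindent\emph{Conclusion.} Add $\gamma_s(W_s-c)$ to both sides of \eqref{eq:step3}, and then apply \eqref{eq:step1} and \eqref{eq:step2}. The result is
\[
r(1-r)A_s+(\gamma_s-r\bar A_s)(W_s-c)\preceq\bigl(g(A_s)-g(A_{s-w})\bigr)(W_s-c).
\]
Since $A_s\approx\la w$ and $W_s\approx\la t$, the weight \eqref{eq:omega} satisfies
\[
\omega_s(W_s-c)\preceq K(\la t-c)-r(1-r)\la w .
\]
For $w\le t/2$, equation \eqref{eq:mu} reads $\mu(r)=(t-2w)/c+w(c+1)/K$. Together with $2K-c(c+1)=r(1-r)$, this gives
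\begin{equation}
K(\la t-c)-r(1-r)\la w=Kc\,(\la\mu(r)-1),
\label{eq:identity}
\end{equation}
and \eqref{eq:goal} follows.
\end{proof}

\subsection{Value of the Game}
\label{sec:value}
Write $w_j=t(1-1/j)$, so that $w_k\le w<w_{k+1}$. With $\eta=(k+1)\beta/t$, the equation $\mu(r)=1/\la$ becomes
\begin{equation}
\frac{m+1}{\la t}=1+(1-r)\left(\frac{1-\eta}{m+kr}+\frac{\eta}{m+(k+1)r}\right).
\label{eq:root}
\end{equation}
As $r$ runs through $(0,1)$, the right side decreases strictly from $(m+1)/m$, read as $\infty$ if $m=0$, to $1$. So \eqref{eq:root} has a unique root $r_w\in(0,1)$. As $w$ runs from $w_k$ to $w_{k+1}$, $\eta$ increases from $0$ to $1$. Hence $r_w$ is continuous and strictly decreasing in $w$. Also $r_0=R$.

\begin{theorem}
\label{th:main}
Suppose that $\la t$ is not an integer and $0\le w<t$. In $\Gamma_w(\la,t,p)$, the top-up patrol with $r=r_w$ is feasible and guarantees detection probability $v(r_w)$. It is optimal, so that
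\[
V_w=1-(1-p)^{\lfloor\la t\rfloor}(1-p\,r_w),
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $w\le t/\lceil\la t\rceil$;
\item[(ii)] $t/w$ is an integer;
\item[(iii)] $t/(t-w)$ is an integer.
\end{enumerate}
\end{theorem}

\begin{proof}
Feasibility and the guarantee follow from Lemma~\ref{le:topup}. Take any $r\in(r_w,1)$, so that $\la\mu(r)<1$. In cases (i)--(iii), Lemma~\ref{le:lattice} or Lemma~\ref{le:short} provides a weight that meets the hypothesis of Lemma~\ref{le:weight}. Thus $V_w\le v(r)$. Now let $r$ decrease to $r_w$.
\end{proof}

At $w=0$ the theorem returns Lin's value. Like his schedule, the top-up patrol does not depend on $p$. The root has a simple description in three situations. If $\la t<1$, then $r_w=\la(t-w)/(1-\la w)$. If $w\le t/2$, then by \eqref{eq:identity} it solves the quadratic equation
\begin{equation}
(m+1)(m+2r)(R-r)=2\la w\,r(1-r).
\label{eq:quadratic}
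\end{equation}
If $w=w_j$, then \eqref{eq:mean} gives
\begin{equation}
\frac{r_w}{1-r_w}=\frac{m+1}{m+j}\cdot\frac{R}{1-R},
\qquad
R-r_w=\frac{R(1-R)(j-1)}{m+1+(1-R)(j-1)}.
\label{eq:odds}
\end{equation}

The solved cases lie close enough together to control all the others.

\begin{theorem}
\label{th:all}
Suppose that $\la t$ is not an integer. For every $w\in[0,t)$,
\[
0\le V_w-v(r_w)\le\min\Bigl\{0.018,\ \tfrac12\bigl(V_0-v(r_w)\bigr)\Bigr\}.
\]
Consequently, the loss $V_0-V_w$ lies between $\frac12p(1-p)^m(R-r_w)$ and $p(1-p)^m(R-r_w)$. It is positive for every $w>0$, unless $p=1$ and $\la t>1$.
\end{theorem}

\begin{proof}
We may assume that none of (i)--(iii) holds, so $m\ge1$. We will find a solved warning time $w'\in[w_k,w]$ with
\begin{equation}
R-r_{w'}\ge\tfrac12(R-r_w).
\label{eq:half}
\end{equation}

If $k\ge2$, take $w'=w_k$. By \eqref{eq:odds}, $R-r_{w_k}\ge\frac{k-1}{k}(R-r_{w_{k+1}})$, which implies \eqref{eq:half}.

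If $k=1$, then $w<t/2$, and $m\ge2$ because (i) fails. Take $w'=t/\lceil t/w\rceil\ge2w/3$. By \eqref{eq:quadratic},
\[
\theta_w:=\frac{R-r_w}{1-r_w}=\frac{2\la w}{m+1}\cdot\frac{r_w}{m+2r_w}\le\frac14 .
\]
The same formula and $r_{w'}\ge r_w$ give $\theta_{w'}\ge2\theta_w/3$. Since $1-R=(1-r_w)(1-\theta_w)$,
\[
R-r_{w'}\ge(1-R)\theta_{w'}\ge\tfrac23(1-\theta_w)(R-r_w),
\]
which again implies \eqref{eq:half}.

In both cases $v(r_w)\le V_w\le V_{w'}=v(r_{w'})$. As $v$ is affine with slope $p(1-p)^m$, inequality \eqref{eq:half} gives $V_w-v(r_w)\le\frac12(V_0-v(r_w))$ and the assertions about the loss.

In both cases, also, $m+k\ge3$. By \eqref{eq:odds} and monotonicity, the log odds of $r_{w'}$ and $r_w$ differ by at most $\ln\frac{m+k+1}{m+k}\le\ln\frac43$. The logistic function has slope at most $\frac14$, and $p(1-p)^m\le\frac14$. Hence $V_w-v(r_w)\le\frac1{16}\ln\frac43<0.018$.
\end{proof}

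Two cases were set aside at the start of this section. Evenly spaced patrollers guarantee $1-(1-p)^m$ against any warning. If $\la t$ is an integer, this equals Lin's value $V_0$, so it is the value for all $w$. If $\la t$ is not an integer and $w\ge t$, it is again the value, because $V_w\le v(r_{w_j})$ for all $j$ and $r_{w_j}\to0$ by \eqref{eq:odds}.

Finally, suppose that simultaneous arrivals are forbidden. The defender can take the top-up patrol designed for attack time $t-\epsilon$ and delay the members of each batch by distinct fixed amounts, smaller than both $\epsilon$ and the shortest gap between reviews. Every patroller originally due in $(s,s+t-\epsilon]$ still arrives in $(s,s+t]$, and the attacker learns nothing sooner. The root of \eqref{eq:root} is continuous in $t$, so the guarantee tends to $v(r_w)$ as $\epsilon\to0$. The values and bounds in Theorems~\ref{th:main} and~\ref{th:all} are therefore unchanged.

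\section{Patrol Game with Warning on a Perimeter}
\label{sec:perimeter}
On the perimeter, the defender also chooses each patroller's direction and speed. We assume that a patroller passes each point once and that lap times are bounded. As in \citet{Lin}, the attacker's window opens only after the first patroller has had time to finish a lap. His information consists of the passing times at his chosen location, each revealed $w$ time units ahead.

\begin{theorem}
The perimeter game with warning time $w$ has value $V_w$. If $\la t$ is not an integer and $w<t$, then dispatching by the top-up patrol with $r=r_w$, in one direction and at one constant speed, guarantees $v(r_w)$. This strategy is optimal in cases (i)--(iii) of Theorem~\ref{th:main}, and is within $0.018$ of optimal otherwise.
\end{theorem}

\begin{proof}
Because lap times are bounded, any perimeter strategy induces arrivals satisfying \eqref{eq:rate} at each fixed location. So the value is at most $V_w$. Conversely, with a common direction and speed, the arrivals at each location are a translate of the dispatch times. Every guarantee in $\Gamma_w(\la,t,p)$ therefore holds at all locations at once. The remaining claims follow from Theorems~\ref{th:main} and~\ref{th:all}.
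\end{proof}

\section{Concluding Remarks}
\label{sec:concluding}
Lin showed that watching past patrols is worthless against a well-chosen schedule. Theorem~\ref{th:all} shows that this is the limit of what the defender can neutralize. If $\la t$ is not an integer and detection is not already certain, then every positive warning time lowers the value. The value nevertheless tends to Lin's as $w\to0$, although the guarantee of his schedule does not.

We have not proved that the top-up patrol is exactly optimal outside cases (i)--(iii), though we conjecture that it is. For $w<t/2$, the only obstacle in our argument is Lemma~\ref{le:chain}, whose conclusion can fail for a function of period $w$ when $w$ does not divide $t$. We have also assumed that warnings are exact. A lookout at a fixed post gives only an estimate of the arrival time if patrollers vary their speed at random, and it would be useful to know how much of the loss the defender can recover in that way.

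\end{document}
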